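# Local coordination in repetition slotted ALOHA: three replicas approach throughput one, two do not

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much local coordination among sensors can improve repetition slotted ALOHA with ideal successive interference cancellation. Sensors are active independently with a known probability $p\le 1/2$, and the channel load is one. Before choosing its slots, a sensor may learn, outside the channel, whether some other sensors are active. The designer chooses whom it consults, and locality means that the number consulted has a bounded fourth moment. We prove that local protocols can reach throughput one, as the frame grows, if and only if three replicas per packet are allowed. The average number of replicas can at the same time be kept arbitrarily close to one. We also determine the best performance of fixed disjoint groups with an average of $m\ge1$ active sensors each. Their asymptotic gap to throughput one is $\Theta(m^{-1/2})$ with one replica, $\Theta(m^{-1})$ with two, and $e^{-\Theta(dm)}$ with $d\ge3$. The converse bounds hold for every policy in the model, whether designed or learned.**

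***Index Terms*—Medium Access Control, Irregular Repetition Slotted ALOHA, Coordination Graphs, successive interference cancellation, spatial coupling, wireless sensor networks**

## I. Introduction

The nodes of a wireless sensor network produce packets at unpredictable times and share a single channel. A scheduler that knows which sensors hold a packet can fill almost every slot, using one transmission per packet. Random access does without this knowledge, and pays in wasted slots and wasted energy. Medium access control (MAC) design has to find an operating point between these extremes.

Irregular Repetition Slotted ALOHA (IRSA) [2] recovers most of the wasted slots. Each packet is sent several times, and the receiver uses successive interference cancellation (SIC) to remove the replicas of packets it has decoded. Throughput can approach one, but only if the number of replicas grows without bound [3], [4]. With three replicas per packet, spatially coupled IRSA sustains a load of 0.9179 with vanishing loss, while the capacity bound of coded slotted ALOHA is 0.9405 [5], [6].

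Nisioti and Thomos [1] proposed to equip IRSA with a limited amount of coordination. Their sensors exchange messages over a sparse coordination graph (CG) and learn their actions jointly. Two resources are capped: the number of replicas of a packet, and the size of the groups that coordinate. Their simulations show a gain over independent learners. This raises a question that precedes the choice of a learning algorithm: what is the best throughput that any policy can achieve with these two resources?

We answer this question for one long frame, independent activity and a known load, when sensors may coordinate their slots as well as their numbers of replicas. Bounded repetition alone leaves a positive gap to throughput one, and so does local coordination alone. Together they close the gap, and they do so exactly when a third replica is available.

The constructions rest on a simple idea. A set of cooperating sensors owns a fixed number of transmission opportunities and uses all of them. It repeats packets more often when few of its members are active, and less often when many are. The randomness of the traffic then affects only the numbers of replicas, and the load of each slot is prescribed in advance. This removes the idle slots that limit uncoordinated access.

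Within this model, we establish the following:

- with at most three replicas per packet, and at most $1+\alpha$ on average for any $\alpha>0$, throughput tends to one while any prescribed moment of the number of consulted sensors stays bounded;
- with at most two replicas, throughput stays bounded away from one on every CG, provided the fourth moment of that number is bounded;
- for fixed disjoint groups, the optimal gap is determined up to constant factors for one and two replicas, and up to a constant factor in the exponent for three or more.

Section II reviews earlier work, and Section III states the model and the two theorems. Section IV develops the decoding analysis. Section V constructs the three-replica protocol, and Section VI gives protocols for groups of fixed size. Section VII proves the converse bounds, and Section VIII discusses what remains open.

## II. Related work

Repetition with SIC was introduced in [7] and optimized through irregular degree distributions in [2], [3]. Paolini, Liva and Chiani [4] showed that coded slotted ALOHA with $\bar d$ transmissions per packet can sustain a load $G$ only if $G\le 1-e^{-G\bar d}$. Spatial coupling was applied to random access in [5]. Walzer [6] proved that coupled hypergraphs with independent edges are peelable up to the orientability threshold, and conjectured that no independent, identically distributed edges do better. Assigning structured access patterns in advance lowers the error floor [8]. In all these schemes, a sensor chooses its slots without knowing the activity of the others. Throughput one is also achievable with protocol sequences and coding across a user's packets [9], whereas each of our sensors holds at most one packet.

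The closest work on coordination is [1], from which we take the two resource constraints and the assumption that coordination messages travel outside the channel. There, the action of a sensor is its number of replicas, and slots are drawn uniformly at random. That work also models buffers and learning over successive frames, which we do not. None of our proofs uses its convergence statements.

Our positive result has an analogue in erasure coding. The density of a parity-check matrix must diverge as capacity is approached [10], but codes with state variables avoid this [11]. We analyze decoding through threshold saturation [12] and the potential function of Yedla, Jian, Nguyen and Pfister [13]. Lemma 3 is a version of their theorem, proved by an area argument in the manner of [14], and is included for completeness. Our two-replica converse compares the probability of a finite cluster at nearby parameter values, an idea used in percolation by Newman [15]. Measuring locality by moments is customary in the study of invariant matchings [16].

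## III. Problem description

There are $C$ sensors. Each is *active*, that is, holds one packet, independently with probability $p\in(0,1/2]$. We assume $pC\ge1$. The frame has $D=\lceil pC\rceil\le 2pC$ slots, so the load is one up to rounding. An active sensor sends its packet in a set of at most $d$ slots, which may be empty. The receiver repeatedly finds a slot with exactly one undecoded packet, decodes that packet and cancels its replicas. The throughput and the average number of replicas are

$$T=\frac{\mathbb E[\text{decoded packets}]}{D},\qquad \bar d=\frac{\mathbb E[\text{transmitted replicas}]}{pC}.$$

All sensors know $p$ and share a random seed that is independent of the activity. Private randomness is regarded as part of the seed.

**Definition 1.** In a *local protocol*, the seed determines for each sensor $i$ an ordering of all sensors, starting with $i$. Sensor $i$ reads their activity bits in this order, decides after each bit whether to stop, and chooses its slots from the seed and the bits read. The number $K_i$ of bits read is its *view size*. We measure locality by

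$$\mathcal K_a=\frac1C\sum_{i=1}^C\mathbb E K_i^a .$$

For example, a bounded number of max-sum iterations on a bounded-degree CG, chosen independently of the current activity, gives bounded view sizes.

**Definition 2.** In a *group protocol*, the sensors are partitioned into groups of size $k$, independently of the activity. The actions in a group depend only on the seed and on the activity of that group. We write $m=kp$ and

$$\Delta_d=\liminf_{C\to\infty,\ k\mid C}\ (1-\sup T),$$

where the supremum is over group protocols with at most $d$ replicas per packet.

**Theorem 1.** Fix $p\in(0,1/2]$.

(a) For every $\alpha>0$ and $a\ge1$, there are $B<\infty$ and local protocols with $d=3$, $\bar d\le1+\alpha$ and $\mathcal K_a\le B$, for which $T\to1$ as $C\to\infty$.

(b) Let $d\le2$. If all view sizes are at most $k$, then $T\le1-cp/k^3$, where $c>0$ is an absolute constant. If $\mathcal K_4\le B$, then $T\le1-\varepsilon$ for some $\varepsilon>0$ that depends only on $p$ and $B$.

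**Theorem 2.** There are absolute constants $c,c'>0$ such that, whenever $p\le1/2$ and $m=kp\ge1$,

$$\frac{c}{\sqrt m}\le\Delta_1\le\frac{c'}{\sqrt m},\qquad \frac cm\le\Delta_2\le\frac{c'}m,\qquad e^{-c'dm}\le\Delta_d\le e^{-cdm}\quad(d\ge3).$$

Counting idle slots shows why Theorem 1(a) takes this form. A slot that $t$ sensors might use is idle with probability at least $(1-p)^t\ge4^{-pt}$. By Jensen's inequality, protocols without coordination have $1-T\ge4^{-\bar d}$. If view sizes are at most $k$, each sensor has at most $d2^{k-1}$ possible slots given the seed, so $1-T\ge4^{-d2^{k-1}}$. Occasional large views are therefore unavoidable. Finally, suppose that only the numbers of replicas are coordinated and slots are drawn uniformly, as in [1]. Then $1-T\ge e^{-\bar d}-o(1)$ for fixed $d$, even under central control.

Throughout, $N\sim\mathrm{Bin}(k,p)$ denotes the number of active sensors among $k$. Besides Chernoff bounds, we use, for $m\ge1$,

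$$\mathbb EN^2\le2m^2,\qquad \mathbb E(N-m)^4\le4m^2,\qquad \mathbb Ee^N\le e^{2m}.\tag{1}$$

Our constructions may use slightly too many slots. Suppose that $n$ groups use at most $(1+\gamma+o(1))nm$ slots and deliver at least $(1-\beta-o(1))nm$ packets on average, with $\beta,\gamma\ge0$. We then serve a fraction $1/(1+\gamma)-o(1)$ of the groups and leave the others silent. This fits in $D$ slots and gives

$$1-T\le\beta+\gamma+o(1).\tag{2}$$

## IV. Socket graphs and spatial coupling

**Definition 3.** A *cell* consists of a finite set of sensors, $M$ *sockets* and an assignment rule. Given the activity of the cell, the rule selects some packets, called *coded*, and gives them pairwise disjoint sets of at least two sockets each. Every socket is attached to a slot in advance, and a coded packet is sent in the slots of its sockets.

Let $M\Lambda_j$ be the expected number of coded packets that hold $j$ sockets, and put $\Lambda(y)=\sum_{j\ge2}\Lambda_jy^j$. The expected fraction of empty sockets is $\delta=1-\Lambda'(1)$.

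The slots are described by a polynomial $R(z)=\sum_{j\ge2}R_jz^j$ with $R_j\ge0$ and $R'(1)=1$. Per socket, there are $R_j$ slots with $j$ *ports*, and each port accepts one socket. A *fixed point* is a pair $(x,y)\in[0,1]^2$ with

$$x=\Lambda'(y),\qquad y=g(x):=1-R'(1-x).\tag{3}$$

Fixed points are the critical points of the potential

$$U(x,y)=xy-\Lambda(y)-\int_0^xg=R(1)-R(1-x)-\Lambda(y)-x(1-y).\tag{4}$$

At a fixed point, convexity gives $x(1-y)\le\Lambda(1)-\Lambda(y)$. Hence

$$U(x,y)\ge R(1)-R(1-x)-\Lambda(1).\tag{5}$$

**Lemma 3.** Suppose that $U>0$ at every fixed point other than $(0,0)$. Then $n$ independent copies of the cell can be attached to $(MR(1)+o(1))n$ slots so that SIC leaves $o(n)$ coded packets undecoded on average.

*Proof.* The fixed points correspond to roots of the polynomial $y-g(\Lambda'(y))$. This polynomial is not identically zero, since $U$ would then vanish along a whole curve of fixed points. So there are finitely many, and we can choose an integer $w$ such that $U>1/w$ at all the nonzero ones.

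Place $n'=\lfloor n/L\rfloor$ cells at each of the positions $1,\dots,L$. At each of the positions $1,\dots,L+w-1$, place $\lceil R_jMn'\rceil$ slots with $j$ ports, for every $j$. Divide the sockets of position $t$ uniformly at random into classes $0,\dots,w-1$, whose sizes differ by at most one and do not depend on $t$. Send class $u$ to position $t+u$. At each position, attach the arriving sockets to the ports by a uniformly random injection.

As $n\to\infty$, a neighborhood of fixed depth is, with probability $1-o(1)$, a tree whose packets come from distinct cells. Any fixed number of SIC iterations is therefore described by density evolution [12], [17]. Let $x_t$ be the probability that a socket at position $t$ holds a packet not yet recovered through its other sockets. Let $y_t$ be the probability that a port at position $t$ sees such a packet on another port of its slot. Starting from $y_t=1$, the updates are

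$$x_t=\Lambda'(\bar y_t)\,\mathbf 1\{1\le t\le L\},\qquad y_t=g(\bar x_t),\tag{6}$$

where $\bar y_t=\frac1w\sum_{u=0}^{w-1}y_{t+u}$ and $\bar x_t=\frac1w\sum_{u=0}^{w-1}x_{t-u}$.

Replacing the indicator by $\mathbf 1\{t\ge1\}$ gives a dominating recursion on $\mathbb Z$. Its iterates are nondecreasing in $t$ and decrease to a solution of the modified equations. As $t\to\infty$, this solution tends to a fixed point $(x^*,y^*)$ of (3). Telescoping, and then moving the average from $y$ to $x$, gives

$$\begin{aligned}x^*y^*&=\sum_t\bar y_t(x_t-x_{t-1})+\sum_tx_{t-1}(\bar y_t-\bar y_{t-1})\\&\le\sum_tg(\bar x_t)(\bar x_t-\bar x_{t-1})+\sum_t\Lambda'(\bar y_{t-1})(\bar y_t-\bar y_{t-1}).\end{aligned}$$

The first sum is an upper Riemann sum of $g$ with mesh at most $1/w$, so it is at most $\int_0^{x^*}g+1/w$. The second is a lower Riemann sum, so it is at most $\Lambda(y^*)$. Thus $U(x^*,y^*)\le1/w$, which forces $x^*=y^*=0$.

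It follows that (6) converges to zero for every $L$, and so does the number $\Lambda(\bar y_t)$ of undecoded packets per socket. Letting $L$ grow slowly with $n$ makes the $w-1$ extra positions negligible. □

The next lemma shows that packets with two or three sockets need essentially one slot each.

**Lemma 4.** There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that every coded packet holds two or three sockets, that $|\Lambda(1)-2/5|\le\varepsilon_0$, and that $\delta\le\gamma\le\varepsilon_0$ with $\gamma>0$. Then the hypothesis of Lemma 3 holds for some $R$ with $R(1)=(1+\gamma)\Lambda(1)$.

*Proof.* Let $R=R_2z^2+R_3z^3$ be determined by $R(1)=(1+\gamma)\Lambda(1)$ and $R'(1)=1$. As $\varepsilon_0\to0$, both $\Lambda$ and $R$ tend to $(z^2+z^3)/5$.

For this limiting pair, the equation $y=g(\Lambda'(y))$ has degree four. Its roots are $0$, $1$ and the two roots of $3y^2+7y-5$. The fixed points are therefore $(0,0)$, $(1,1)$ and $(1-y_0,y_0)$, where $y_0=(\sqrt{109}-7)/6$. At the last of these,

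$$U=\tfrac25\,(1-y_0^2-y_0^3)-(1-y_0)^2>0.01.$$

By compactness, every fixed point is arbitrarily close to one of these three when $\varepsilon_0$ is small. Near the last one, $U>0$ by continuity. For the other two, note that the limiting pair has $R''(1)\Lambda''(0)=\Lambda''(1)R''(0)=16/25<3/4$.

Near $(0,0)$ we obtain $y\le R''(1)\Lambda'(y)\le3y/4$, so $x=y=0$. Near $(1,1)$, with $z=1-x$, we obtain

$$z-\delta=\Lambda'(1)-\Lambda'(y)\le\Lambda''(1)R'(z)\le3z/4.$$

Hence $z\le4\gamma$ and $R(z)\le R(1)z^2\le32\gamma^2\Lambda(1)$. By (5), $U\ge(\gamma-32\gamma^2)\Lambda(1)$, which is positive if $\varepsilon_0<1/32$. □

## V. Coordinated MAC with three replicas

A fixed group can fill its sockets only when its number of active sensors is typical. In the following protocol, an atypical group pools its packets and sockets with those of its neighbors.

*Proof of Theorem 1(a).* Assume $\alpha<1$. We obtain $\bar d\le1+2\alpha$, which suffices. Put $b=\lceil40/(\alpha p)\rceil$ and divide the sensors into *blocks* of size $k$, where $k$ is large in terms of $p$, $\alpha$ and $a$. Let

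$$m=kp,\qquad h=\lfloor(1-\alpha)m\rfloor,\qquad\mu=m-h,\qquad M_0=\lfloor5\mu/2\rfloor.$$

Each block owns $h$ private slots and $M_0$ sockets. It is *atypical* if $|N-m|>\alpha m/20$. The probability $\pi$ of this event tends to zero as $k\to\infty$.

A cell has one block at each vertex of a finite $b$-regular graph $H$. Such graphs exist with arbitrarily large girth [18]. The cell acts as follows.

1) An edge of $H$ is *open* if at least one of its endpoints is atypical. The components formed by the open edges, including single vertices, are called *clusters*.

2) A cluster that contains a cycle of open edges stays silent.

3) Any other cluster sends one packet in each of its private slots. Its remaining packets are coded. They take two or three sockets each and fill all sockets of the cluster.

*Step 3 is feasible.* Consider a tree cluster with $v$ blocks, of which $s$ are atypical. Each atypical block has degree $b$ in the tree, so $bs\le2v$. The number of active sensors in the cluster thus differs from $vm$ by at most

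$$\frac{v\alpha m}{20}+sk\le\frac{v\alpha m}{20}+\frac{2vm}{bp}\le\frac{v\mu}{10}.$$

The number $N'$ of coded packets therefore lies in $[0.9v\mu,\,1.1v\mu]$. For $\mu\ge4$ this gives $2N'\le vM_0\le3N'$, as required.

*Views are small.* Fix a block, and let $\rho$ be the largest distance, along open edges, from it to a block of its cluster. A self-avoiding path of length $j$ contains at least $j/2$ vertex-disjoint edges. These are open independently, each with probability at most $2\pi$. Therefore

$$\mathbb P(\rho\ge j)\le(b\sqrt{2\pi})^j.\tag{7}$$

A sensor reads blocks in order of their distance in $H$ from its own. It stops at the first ball that contains its cluster and all neighbors of that cluster, an event it can recognize from the bits read. This ball has at most $b^{\rho+2}$ blocks. If $k$ is so large that $b^{a+1}\sqrt{2\pi}\le1/2$, then (7) yields $\mathcal K_a\le2(kb^2)^a$. This bound depends on neither $H$ nor $C$.

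*Energy is small.* There are at most $h+M_0\le m+3\mu/2$ transmissions per block. For large $k$, this is at most $(1+2\alpha)m$.

*Throughput tends to one.* Fix $k$ satisfying the conditions above and $|\mu/M_0-2/5|\le\varepsilon_0/2$. A cluster with a cycle has a cycle of length at most $2\rho+1$. By (7), the probability that a block is silent tends to zero as the girth grows. Consequently $\delta\to0$ and $\Lambda(1)\to\mu/M_0$.

For any small $\gamma>0$, Lemmas 3 and 4 thus apply once the girth is large. They give a protocol that uses $h+(1+\gamma)\mu+o(1)$ slots per block and delivers $m-o(1)$ packets per block, where first the number of cells and then the girth tend to infinity. Silencing whole cells as in (2), together with any leftover sensors, gives $1-T\le\gamma+o(1)$. Finally, let $\gamma\to0$ and let the girth grow, both sufficiently slowly with $C$. □

The clusters that transmit are trees. A sensor needs only the list of blocks in its cluster, the number of active sensors there, and its own rank among them. Two passes over a spanning tree provide these, so no message passing on cycles is needed.

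## VI. Complexity reduction

We now impose a hard limit on coordination and prove the upper bounds of Theorem 2. In each construction, an active sensor needs only $N$ and its rank among the active sensors of its group.

### A. One replica

Give each group $\lceil m\rceil$ private slots, and drop the packets that do not fit. Then (2) applies with $\gamma=1/m$ and $\beta=\mathbb E(N-m)^+/m\le m^{-1/2}$. Thus $\Delta_1\le2m^{-1/2}$.

### B. Two replicas

Here we arrange the slots in paths along which the surpluses and deficits of different groups cancel.

Take $n$ groups and put $h=\lceil m\rceil$. The *main subframe* has $n$ slots at each of the *levels* $1,\dots,h$. Each group has sockets $s_j^+$ and $s_j^-$ for $1\le j\le h$. For each level $j$ and each sign, an independent uniform bijection attaches the $n$ sockets of that level and sign to the $n$ slots of level $j$. There is also a *rescue subframe* of $200n$ slots.

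A group with $N$ packets sets $\xi=h-N$. Its $i$-th packet uses $s_i^+$ if $i\le h$, and uses $s_{i+\xi}^-$ if $i+\xi\ge1$. A packet that obtains exactly one socket is *terminal*, and sends its second replica in an independent uniform rescue slot. A packet that obtains no socket is dropped. The expected number dropped by a group is

$$\mathbb E(N-2h)^+\le\mathbb E(N-m)^2/(4m)\le1/4.$$

In the main subframe, every packet and every slot has degree at most two, so the components are paths and cycles. Each end of a path is an empty socket or a terminal packet. If some end is an empty socket, SIC decodes the entire path. Otherwise we call the path *blocked*.

**Lemma 5.** As $n\to\infty$, the expected number of slots on cycles is $o(n)$, and with probability $1-o(1)$ there are at most $65n$ blocked paths.

*Proof.* Leave a slot of level $j$ through its $+$ socket, whose group has the value $\xi$. If $j+\xi>h$, the socket is empty. If $j+\xi\le0$, it holds a terminal packet. Otherwise its packet leads to a slot of level $j+\xi$. Similarly, the $-$ socket is empty if $j-\xi\le0$, holds a terminal packet if $j-\xi>h$, and otherwise leads to level $j-\xi$.

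During any fixed number of steps, the groups met are distinct with probability $1-o(1)$. In the limit, the levels in the two directions are therefore random walks with independent steps distributed as $\xi$ and $-\xi$. Both walks leave $\{1,\dots,h\}$ almost surely, which proves the claim about cycles.

If the path is blocked, the first walk exits below $1$ and the second exits above $h$. One of them, determined by $j$ alone, must travel a distance of at least $h/2$. The path then has at least $\tau$ slots, where $\tau$ is the first time at which that walk is at distance at least $h/2$ from its start.

Since $0\le\mathbb E\xi<1$, the drift during $t\le h/4$ steps is at most $h/4$. Doob's inequality and (1), applied to $\mathrm{Bin}(tk,p)$, give

$$\mathbb P(\tau\le t)\le\frac{4t^2m^2}{(h/4)^4}\le\Big(\frac{32t}h\Big)^2.$$

The final bound is trivial for $t>h/4$. Hence

$$\mathbb E\frac1\tau=\int_0^\infty\frac{\mathbb P(\tau\le t)}{t^2}\,dt\le\frac{64}h.$$

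Count blocked paths by giving each slot on such a path the reciprocal of the path's number of slots. There are $nh$ slots, so the expected count is at most $(64+o(1))n$. Changing the activity of one group, or applying a transposition to one bijection, changes the count by $O(h)$. The Azuma–Hoeffding inequality completes the proof. □

After SIC has run on the main subframe, the only undecoded packets in the rescue subframe are the two terminal packets of each blocked path. Regard each blocked path as an edge joining their rescue slots. Conditionally on the main subframe, these edges are independent and uniform.

With at most $65n$ edges on $200n$ vertices, this random multigraph is subcritical, so each edge lies in a tree component with probability $1-o(1)$ [19]. A leaf of such a tree reveals one terminal packet. This releases its whole path, including the other terminal packet, and so removes the edge. Every tree component is therefore decoded, and only $o(n)$ transmitted packets are lost on average.

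We have used at most $(m+201)n$ slots, so (2) gives $\Delta_2\le202/m$.

### C. Three or more replicas

First let $d=3$. A cell is one group with $M=\lfloor5m/2\rfloor$ sockets. If $|N-m|\le m/10$, its packets fill all sockets and take two or three each, which is possible for $m\ge4$. Otherwise the group is silent. Then $\delta\le\gamma:=2e^{-m/300}$. By (1) and the Cauchy–Schwarz inequality, the fraction of packets dropped is at most $\sqrt{2\gamma}$. Also $\Lambda(1)\to2/5$ as $m\to\infty$, uniformly in $p$. Lemmas 3 and 4 and (2) give an absolute constant $m_0$ such that

$$\Delta_3\le\gamma+\sqrt{2\gamma}\le e^{-m/700}\qquad(m\ge m_0).\tag{8}$$

The factor $d$ in the exponent requires more sockets.

**Lemma 6.** There is an absolute constant $d_0$ such that $\Delta_d\le e^{-dm/80}$ for all $d\ge d_0$ and $m\ge1$.

*Proof.* Every estimate below holds for all sufficiently large $d$, uniformly in $m\ge1$ and $p$. Put $\varepsilon=e^{-dm/40}$ and $M=\lfloor dm/2\rfloor$. A group codes $N'=\min(N,\lfloor M/2\rfloor)$ packets. If $dN'\le M$, each takes $d$ sockets. Otherwise they share all $M$ sockets as evenly as possible.

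A socket can be empty only if $N<m/2$, so $\delta\le e^{-m/8}$. By (1), the expected number of dropped packets is at most $\mathbb Ee^{N-\lfloor M/2\rfloor}\le e^{2m-dm/5}\le\varepsilon$.

Choose a socket uniformly, and let $J$ be the number of sockets held by the packet on it. Expectations involving $J$ are restricted to the event that the socket is occupied. Then $\Lambda'(y)=\mathbb Ey^{J-1}$ and $\Lambda(y)=\mathbb E[y^J/J]$. We have $2\le J\le d$ and $J\ge\min(d,M/(2N))$, so (1) gives

$$\mathbb P(J<\sqrt d)\le e^{2-\sqrt d/5},\qquad\mathbb E\Big(\frac M{mJ}\Big)^2\le9.\tag{9}$$

Set $R(1)=(1+4\varepsilon)m/M$, and let $R$ be supported on the degrees $r=\lfloor1/R(1)\rfloor$ and $r+1$. Then $d/5\le r\le d/2$ and $z^r\le R'(z)\le z^{r-1}$. Consider a nonzero fixed point, and write $z=1-x$.

*Case 1: $0<x\le6/r$.* Here $y\le1-z^r\le\min(rx,\,1-e^{-7})$. By (9),

$$x=\mathbb Ey^{J-1}\le rx\Big[(1-e^{-7})^{\sqrt d-2}+e^{2-\sqrt d/5}\Big]<x,$$

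which is impossible.

*Case 2: $6/r<x\le1/16$.* The Cauchy–Schwarz inequality and (9) give $\Lambda(y)/R(1)\le3\sqrt x\le3/4$. Moreover,

$$\frac{R(z)}{R(1)}\le e^{-6},\qquad\frac{x(1-y)}{R(1)}\le(r+1)xz^{r-1}\le2rxe^{-rx}\le12e^{-6}.$$

By (4), $U/R(1)\ge1/4-13e^{-6}>0$.

*Case 3: $x>1/16$.* Here

$$z-\delta=\Lambda'(1)-\Lambda'(y)\le d(1-y)\le dz^{r-1}\le z/(2r).$$

Thus $z^r\le2\delta^r\le2\varepsilon$. Since $\Lambda(1)\le m/M$, inequality (5) gives $U\ge\frac mM[(1+4\varepsilon)(1-2\varepsilon)-1]>0$.

Lemma 3 and (2) now yield $\Delta_d\le5\varepsilon\le e^{-dm/80}$. □

For $3\le d<d_0$ and $m\ge m_0$, use $\Delta_d\le\Delta_3$ and (8). In the remaining range $dm$ is bounded, and ordinary slotted ALOHA gives $\Delta_d\le1-1/e$. This proves all upper bounds of Theorem 2.

## VII. Optimality analysis

This section proves the lower bounds of Theorem 2, followed by Theorem 1(b). The bounds for groups and for bounded views hold for each value of the seed, so we fix it when proving them.

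### A. Groups with one replica, or with at least three

Let $n=C/k$, and let $u_{gs}$ be the probability that group $g$ uses slot $s$.

For any $d$, we have $u_{gs}\le\bar u:=1-(1-p)^k$, where $\bar u\ge1-1/e$ and $1-\bar u\ge4^{-m}$. Concavity of $\ln(1-u)$ gives

$$1-u_{gs}\ge(1-\bar u)^{u_{gs}/\bar u}\ge e^{-3mu_{gs}}.$$

Slot $s$ is therefore idle with probability at least $\exp(-3m\sum_gu_{gs})$. Since $\sum_{g,s}u_{gs}\le dD$, Jensen's inequality gives $1-T\ge e^{-3dm}$.

Now let $d=1$. Assign to each slot an *owner*, namely a group that maximizes $u_{gs}$, and call this maximum $u$. We claim that the slot is at least as likely to deliver nothing as to deliver a packet of another group.

If $u>1/2$, let $v$ be the probability that some other group uses the slot. The first event has probability at least $uv$, and the second at most $(1-u)v$. If $u\le1/2$, a delivery requires an odd number of groups to use the slot. This has probability $\frac12\big(1-\prod_g(1-2u_{gs})\big)\le\frac12$. The claim follows in both cases.

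If group $g$ owns $h_g$ slots, the claim gives

$$DT\le\sum_g\mathbb E\min(N,h_g)+D(1-T).$$

By concavity and $D/n\ge m$, the sum is at most $D-n\,\mathbb E(m-N)^+$. Thus $1-T\ge\mathbb E|N-m|/(8m)$. Hölder's inequality and (1) give $\mathbb E|N-m|\ge(m/2)^{3/2}/(2m)$, and so $1-T\ge c/\sqrt m$.

### B. Sensitivity of two-replica protocols

Let $d\le2$, and consider the bipartite graph of slots and transmitted packets. A connected component with $v$ slots has at least $v-1$ packets. Call it *deficient* if it has exactly $v-1$. It is then a tree whose vertices are slots and whose edges are two-replica packets. An idle slot is an example. If $\kappa$ is the number of deficient components, then

$$\kappa\ge D-(\text{transmitted packets}),\qquad(\text{decoded packets})\le D-\kappa.\tag{10}$$

The first inequality forces many deficient components at a slightly lower load. We show that a constant fraction of this number remains at the true load.

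Let $Z_1,\dots,Z_n$ be independent $\mathrm{Bin}(\ell,p)$ variables. In this subsection, put $m=\ell p$, which may be below one, and $\bar m=\max(m,1)$. Assume that the transmitted packets, with their slots, consist of a fixed collection and, for each $g$, a collection determined by $Z_g$. Assume also that, for some real constant $\sigma$, their number is always at most

$$D+\sigma+\sum_g(Z_g-m).\tag{11}$$

Say that $(g,z)$ *touches* a slot if the collection of $g$ uses that slot when $Z_g=z$.

For $\theta\ge0$, let $\mathbb P_\theta$ be the product law with $\mathbb P_\theta(Z_g=z)\propto e^{-\theta z}\,\mathbb P(Z_g=z)$. Each $Z_g$ remains binomial. Its mean $m_\theta$ has derivative $-\mathrm{Var}_\theta Z_g$, and $me^{-\theta}/2\le\mathrm{Var}_\theta Z_g\le m$. Therefore

$$m\theta/6\le m-m_\theta\le m\theta\qquad(0\le\theta\le1).\tag{12}$$

Define

$$\omega(z)=3\max_{0\le\theta\le\bar m^{-1/2}}\big((z-m_\theta)^2+m\big)\,\mathbb P_\theta(Z_1=z).$$

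A slot that no pair touches gets weight $W_s=0$. Every other slot gets weight $W_s=\bar m+\sum\omega(z)$, where the sum is over the pairs $(g,z)$ that touch it.

**Lemma 7.** Let $W\ge\sum_sW_s$, and suppose that $\eta:=nm/(24W)$ is at most $1/(16\sqrt{\bar m})$. Then

$$e^3\,\mathbb E\kappa\ge\frac{(nm)^2}{288\,W}-\sigma.$$

*Proof.* A *pattern* consists of a set $S$ of slots, a set $I$ of indices, and values $(z_g)_{g\in I}$ such that each $(g,z_g)$ touches $S$. It *occurs* if $Z_g=z_g$ for all $g\in I$ and no $(g,Z_g)$ with $g\notin I$ touches $S$. The pattern then determines all packets that meet $S$. We keep only the patterns that have positive probability and make $S$ a deficient component. Then $\kappa$ is the number of patterns that occur.

Fix a pattern. Let $A_g$ be the set of values $z$ for which $(g,z)$ touches $S$, and put $W(S)=\sum_{s\in S}W_s$. The probability of the pattern is

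$$f(\theta)=\prod_{g\in I}\mathbb P_\theta(Z_g=z_g)\prod_{g\notin I}\mathbb P_\theta(Z_g\notin A_g).$$

*Step 1: $\ln f(\theta)+W(S)\theta^2/2$ is convex on $[0,\bar m^{-1/2}]$.* For any event $E$ of positive probability determined by $Z_g$,

$$\frac{d^2}{d\theta^2}\ln\mathbb P_\theta(E)=\mathrm{Var}_\theta(Z_g\mid E)-\mathrm{Var}_\theta Z_g.$$

Each $g\in I$ thus contributes at least $-m$ to $(\ln f)''$. It also supplies an edge of the tree, and both endpoints of that edge have positive weight. These edges form a forest, so $|I|$ is at most the number of slots of positive weight in $S$.

For $g\notin I$, put $Y=Z_g-m_\theta$ and $A=\{Z_g\in A_g\}$. If $\mathbb P_\theta(A)\ge1/2$, the contribution is at least $-m\ge-2m\,\mathbb P_\theta(A)$. Otherwise, the Cauchy–Schwarz inequality gives

$$\mathrm{Var}_\theta(Z_g\mid A^c)\ge\mathbb E_\theta[Y^2\mathbf 1_{A^c}]-4\big(\mathbb E_\theta[Y\mathbf 1_A]\big)^2\ge\mathrm{Var}_\theta Z_g-3\,\mathbb E_\theta[Y^2\mathbf 1_A].$$

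In either case the contribution is at least $-\sum_{z\in A_g}\omega(z)$. Adding the contributions gives $(\ln f)''\ge-W(S)$.

*Step 2: every pattern satisfies*

$$f(\eta)\le e^3f(0)+\eta^2W(S)\sum_{j\ge0}2^{-j}f\big((j+1)\eta\big).\tag{13}$$

This is immediate if $\eta^2W(S)>1$ or $f(\eta)\le e^3f(0)$. The latter case includes $W(S)=0$, since $f$ is then constant. In the remaining case, $W(S)\ge\bar m$ and there is an integer $j\ge1$ with

$$2^{-j}<\eta^2W(S)\le2^{1-j}.$$

With $u=\eta\sqrt{\bar m}\le1/16$, we have $(j+1)u\le u\,(2+2\log_2(1/u))<1$. So $(j+1)\eta$ lies in the interval of Step 1. Convexity at the points $0$, $\eta$ and $(j+1)\eta$ gives

$$\ln\frac{f((j+1)\eta)}{f(\eta)}\ge j\ln\frac{f(\eta)}{f(0)}-\frac{j(j+1)}2\,\eta^2W(S)\ge3j-j(j+1)2^{-j}\ge2j.$$

Hence $f(\eta)\le4^{-j}f((j+1)\eta)\le2^{-j}\eta^2W(S)f((j+1)\eta)$, which proves (13).

*Step 3: summation.* Distinct components are disjoint, so the sum of $W(S)f(\theta)$ over all patterns is at most $W$ for every $\theta$. Summing (13) gives

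$$\mathbb E_\eta\kappa\le e^3\,\mathbb E\kappa+2W\eta^2.$$

On the other hand, (10)–(12) give $\mathbb E_\eta\kappa\ge nm\eta/6-\sigma$. Substituting the value of $\eta$ proves the lemma. □

### C. Groups with two replicas

Generate the activity of group $g$ by ordering its sensors uniformly at random and activating the first $Z_g$ of them, where $Z_g\sim\mathrm{Bin}(k,p)$ is independent of the ordering. Conditionally on the orderings, Lemma 7 applies with $\ell=k$, $n=C/k$, $\bar m=m$ and $\sigma=0$.

To bound the weights, put $X=(z-m)/\sqrt m$. For $\theta\le m^{-1/2}$, Jensen's inequality gives

$$\mathbb P_\theta(Z_1=z)\le e^{-\theta(z-m)}\,\mathbb P(Z_1=z)\le e^{|X|}\,\mathbb P(Z_1=z).$$

Together with (12) and $z\le m(1+|X|)$, this yields

$$z\,\omega(z)\le6m^2(1+|X|)^3e^{|X|}\,\mathbb P(Z_1=z).$$

For $m\ge1$, the binomial moment generating function gives $\mathbb E\exp(\pm2(Z_1-m)/\sqrt m)\le\exp(e^2-3)$. Hence $\sum_zz\,\omega(z)$ is at most an absolute constant times $m^2$.

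A pair $(g,z)$ touches at most $2z$ slots, and $D\le2nm$. We may therefore take $W=c_1nm^2$ for an absolute constant $c_1\ge1$. Then $\eta=1/(24c_1m)$ is admissible, and Lemma 7 gives $\mathbb E\kappa\ge n/(288e^3c_1)$. By (10), $1-T\ge\mathbb E\kappa/D\ge c/m$. This completes the proof of Theorem 2. □

### D. Arbitrary coordination graphs

*Proof of Theorem 1(b).* First suppose that all view sizes are at most $k$. Call the first $k$ entries in the ordering of a sensor its *view*. At least $C/2$ sensors belong to at most $2k$ views. Each of these shares a view with at most $2k^2$ sensors, itself included. We can thus choose greedily a set $V$ of $n\ge C/(4k^2)$ such sensors, no two of which lie in a common view.

Condition on the activity outside $V$. For $g\in V$, the activity bit $Z_g$ determines the actions of the at most $2k$ sensors whose views contain $g$. These sets of sensors are disjoint, and all other actions are fixed. This is the setting of Lemma 7 with $\ell=1$ and

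$$\sigma=(\text{active sensors outside }V)+np-D,\qquad\mathbb E\sigma\le0.$$

Here $\omega(0),\omega(1)\le9/4$, and each of the $2n$ pairs touches at most $4k$ slots. We may take $W=26kn$, and then $\eta=p/(624k)$ is admissible. Averaging the conclusion of Lemma 7 over the activity outside $V$ gives

$$\mathbb E\kappa\ge c_2\,p^2C/k^3\tag{14}$$

for an absolute constant $c_2>0$. The first assertion follows from (10) and $D\le2pC$.

Now suppose only that $\mathcal K_4\le B$. Modify the protocol so that a sensor that would read more than $k$ bits stays silent instead. The modified protocol satisfies (14). By Markov's inequality, it omits at most $BC/k^4$ of the original packets on average, and it sends the others unchanged.

Deleting a packet increases $\kappa$ by at most one. Indeed, if a component splits into two deficient components, it was itself deficient. The original protocol therefore satisfies

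$$\mathbb E\kappa\ge C\Big(\frac{c_2p^2}{k^3}-\frac B{k^4}\Big).$$

Taking $k=\lceil2B/(c_2p^2)\rceil$ gives $1-T\ge c_2p/(4k^3)>0$. □

## VIII. Conclusions and Future Work

For independent activity at a known load, local coordination with three replicas attains the throughput of a central scheduler asymptotically, with almost the same number of transmissions. With two replicas, this is impossible on any CG whose view sizes have a bounded fourth moment. For fixed groups, the second replica squares the order of the optimal gap, and the third makes the gap exponentially small. To reach a gap $\varepsilon$, the average number of active sensors in a group must be of order $\varepsilon^{-2}$, $\varepsilon^{-1}$ and $\log(1/\varepsilon)$ for one, two and three replicas, respectively.

The constructions need long frames, and we have not optimized their constants. The protocol of Section V uses a CG of large girth, which a given physical deployment may not provide, and the cost of its coordination messages is measured only through view sizes. For overlapping views of size $k$ and fixed $p$, our bounds place the optimal two-replica gap between the orders $k^{-3}$ and $k^{-1}$, and its exact order remains open. It also remains to extend the results to the buffered, multi-frame setting of [1], and to find out whether learning can discover socket-filling policies when $p$ is unknown.
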